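\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\QAP}{\mathrm{QAP}}
\newcommand{\BOX}{\mathrm{BOX}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{On the Size of Relaxations of the QAP-polytope that Decide Graph Isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Relaxations of the QAP-polytope that Decide Graph Isomorphism}
\institute{}
\maketitle

\begin{abstract}
The QAP-polytope $\QAP_n$ has one vertex for each permutation of $n$ elements. The number of pairs on which a permutation fails to be an isomorphism between two given graphs is a linear function on this polytope. A relaxation of $\QAP_n$ decides graph isomorphism if this function is at least one on the relaxation whenever the graphs are not isomorphic. The polytope itself, and the levels of the Sherali--Adams and Lasserre hierarchies that have this property, come with descriptions of size $2^{\Theta(n\log n)}$.

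We show that the smallest possible size is $2^{\Theta(n)}$, for linear as well as for semidefinite programs. For the upper bound we give one explicit linear program of size $2^{O(n)}$ that works for all pairs of graphs, and in fact for all pairs of real matrices. For every such pair, its solutions of value zero project exactly onto the convex hull of the isomorphisms. At size $(2h)^{O(n)}$ the same construction computes the edit distance between two graphs whenever that distance is at most $h$. The lower bound is a reduction from known bounds for the matching polytope, and makes no symmetry assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the Quadratic Assignment Problem (QAP) consists of three $n\times n$ matrices, holding flows $a_{ik}$, distances $b_{jl}$ and placement costs $c_{ij}$. The task is to find a permutation $\sigma\in S_n$ that minimizes $\sum_{i,k}a_{ik}b_{\sigma(i)\sigma(k)}+\sum_i c_{i\sigma(i)}$ \cite{KB57}. Let $P_\sigma$ be the permutation matrix of $\sigma$, and let $P^{[2]}_\sigma(ij,kl)=P_\sigma(i,j)P_\sigma(k,l)$. The objective is linear in $P^{[2]}_\sigma$, and the convex hull of these $n!$ matrices is the QAP-polytope $\QAP_n$. By a \emph{relaxation} we mean a convex set that contains $\QAP_n$.

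Graph isomorphism is a special case of this problem. For real $n\times n$ matrices $A$ and $B$ put
\begin{equation}\label{eq:f}
f_{A,B}(Y)=\sum_{i,j,k,l\,:\ A_{ik}\neq B_{jl}}Y_{ij,kl}.
\end{equation}
At the vertex $P^{[2]}_\sigma$ this counts the \emph{mismatches} of $\sigma$, that is, the ordered pairs $(i,k)$ with $A_{ik}\neq B_{\sigma(i)\sigma(k)}$. Let $d(A,B)$ be the minimum of $f_{A,B}$ over $\QAP_n$. An \emph{isomorphism} from $A$ to $B$ is a permutation without mismatches. We identify graphs with their adjacency matrices, so for graphs $d(A,B)$ is twice the edit distance.

A relaxation $R$ \emph{decides graph isomorphism with margin $\varepsilon>0$} if $f_{A,B}\geqslant\varepsilon$ on $R$ for all non-isomorphic graphs $A,B$ on $n$ vertices. The set $R$ is fixed in advance, and the graphs enter only through the objective. This is the usual model for extended formulations with a guarantee \cite{BPZ19}. When no margin is mentioned we mean $\varepsilon=1$.

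Aurora and Mehta \cite{AM18} proposed to use the facets of $\QAP_n$ for testing isomorphism. Aurora and Tiwary \cite{AT20} then proved that imposing any one of the known exponential families of facets, such as the box inequalities of J\"unger and Kaibel \cite{JK01}, forces extension complexity $2^{\Omega(n)}$. Their theorem gives the price of particular inequalities. It leaves open how large a relaxation has to be if it may use any inequalities at all and only has to decide isomorphism.

Earlier work on this question concerns restricted relaxations. Tinhofer \cite{T86,T91} studied the doubly stochastic solutions of $AX=XB$. For trees and some other graphs they form the convex hull of the isomorphisms, but in general they do not. The Sherali--Adams hierarchy needs $\Omega(n)$ levels \cite{AMa13,Mal14}, and so does the Lasserre hierarchy \cite{OWWZ14,SSC14}. At these levels both have $2^{\Theta(n\log n)}$ variables, which is also the order of the number of vertices of $\QAP_n$. Symmetric linear programs of subexponential size are subject to the limits of counting logic \cite{ADO21}. Fast algorithms, including Babai's quasipolynomial one \cite{Bab16}, are not of direct help, because an algorithm need not yield a relaxation of comparable size \cite{Rot17}.

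We determine the answer up to the constant in the exponent. Our results are the following.
\begin{itemize}
\item We define an explicit relaxation of size $2^{O(n)}$ (Section \ref{sec:relax}) and prove that it decides isomorphism of arbitrary matrices. More generally, at size $(2h)^{O(n)}$ it satisfies $f_{A,B}\geqslant\min\{h,d(A,B)\}$ for all $A,B$ (Sections \ref{sec:decomp} and \ref{sec:decide}, Theorem \ref{thm:upper}).
\item We prove that for all $A,B$ the face $f_{A,B}=0$ of this relaxation projects onto the convex hull of the isomorphisms from $A$ to $B$. Thus a single linear program of size $2^{O(n)}$ has Tinhofer's property for every graph (Section \ref{sec:hull}, Theorem \ref{thm:hull}).
\item We prove that every linear or semidefinite relaxation that decides graph isomorphism with a fixed positive margin has size $2^{\Omega(n)}$. Hence the optimal size is $2^{\Theta(n)}$ (Section \ref{sec:lower}, Theorem \ref{thm:main}).
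\end{itemize}

The first two results are the main ones. Our program can be written down in time $2^{O(n)}$, and a program of this kind for \emph{subgraph} isomorphism would refute the Exponential Time Hypothesis \cite{CFG17}.

The closest precursors of the upper bound are the combinatorial $2^{O(n)}$-time algorithms of Goldberg \cite{Gol83} and of Corneil and Goldberg \cite{CG84}. From them we take the plan of fixing vertices until the graph falls into independent pieces. Kiefer and Neuen \cite{KN24} analyze a related process to bound the Weisfeiler--Leman dimension. Such processes may fix $\Omega(n)$ vertices, and both these vertices and their candidate images depend on the input. A program that is prepared for all such choices has size $2^{\Omega(n\log n)}$. We avoid this by encoding all the choices in a labeling with $O(1)$ bits per vertex on average. We also arrange that a wrong decoding can be traced back to a mismatch by inspecting only $o(n/\log n)$ values of the permutation.

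\subsection{Extension Complexity}

A \emph{linear lift} of size $r$ of a convex set $R$ is a polyhedron that is described by $r$ inequalities and any number of equations, and that projects onto $R$. The least such $r$ is the extension complexity $\xc(R)$. A \emph{semidefinite lift} of size $r$ uses instead an affine section of the cone of $r\times r$ positive semidefinite matrices. Every linear lift gives a semidefinite lift of the same size.

The nonnegative rank of a matrix is the least $r$ such that its entries can be written as $\langle u_a,v_b\rangle$ with nonnegative vectors $u_a,v_b\in\mathbb{R}^r$. The psd rank is defined in the same way with $r\times r$ positive semidefinite matrices. We need the following two results, and only in Section \ref{sec:lower}.

\begin{theorem}[\cite{Yan91,GPT13,BPZ19}]\label{thm:factor}
Let $R$ have a linear (semidefinite) lift of size $r$. Take finitely many points $y_b\in R$ and finitely many affine functions $g_a$ that are nonnegative on $R$. Then the matrix $(g_a(y_b))$ has nonnegative (psd) rank at most $r+1$.
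\end{theorem}

\begin{theorem}[\cite{BP15,OAI26}]\label{thm:matching}
Fix $0<\rho<1$ and let $p$ be even. Consider the matrix with entries $|\mu\cap\partial U|-1+\rho$, where $\mu$ ranges over the perfect matchings of $K_p$, $U$ ranges over the vertex sets of odd size, and $\partial U$ is the cut defined by $U$. Its nonnegative rank and its psd rank are $2^{\Omega(p)}$.
\end{theorem}

The statement on nonnegative rank is due to Braun and Pokutta \cite{BP15}, who build on Rothvoss \cite{Rot17}. The statement on psd rank is the main theorem of the preprint \cite{OAI26}.

\section{A relaxation of $\QAP_n$}\label{sec:relax}

All logarithms are to base two. For $P,Q\subseteq[n]$ write
\[
[P\to Q]=\{\sigma\in S_n:\sigma(P)=Q\}.
\]
A \emph{pattern} is a nonempty intersection of such sets. Equivalently, it has the form $E=\bigcap_a[P_a\to Q_a]$ for two partitions $P_1,\dots,P_t$ and $Q_1,\dots,Q_t$ of $[n]$ with $|P_a|=|Q_a|$. It consists of the permutations whose matrices are supported on the boxes $P_a\times Q_a$. Its \emph{index} is
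\[
\ind(E)=\frac{n!}{|E|}=\frac{n!}{|P_1|!\cdots|P_t|!}.
\]
A pattern is a coset of a subgroup of $S_n$ with this index. Therefore
\begin{equation}\label{eq:submult}
\ind(E\cap E')\leqslant\ind(E)\ind(E')\qquad\text{whenever }E\cap E'\neq\emptyset .
\end{equation}
The set $E_{ij,kl}=\{\sigma:\sigma(i)=j,\ \sigma(k)=l\}$ is either empty or a pattern of index at most $n^2$.

Let $M\geqslant n^2$. We introduce a variable $z_E\geqslant0$ for every pattern of index at most $M$, and we read $z_\emptyset$ as zero.

\medskip\noindent\textbf{The relaxation $\BOX_n(M)$:} the set of all $Y$ with $Y_{ij,kl}=z_{E_{ij,kl}}$ for some $z\geqslant0$ satisfying $z_{S_n}=1$ and
\begin{align}
z_E&=\sum_{Q\subseteq[n]}z_{E\cap[P\to Q]}&&\text{for all $E$ and $P\subseteq[n]$,}\label{eq:left}\\
z_E&=\sum_{P\subseteq[n]}z_{E\cap[P\to Q]}&&\text{for all $E$ and $Q\subseteq[n]$.}\label{eq:right}
\end{align}
An equation is included only if all patterns in it have index at most $M$.

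\medskip
Given $\sigma$, set $z_E=1$ if $\sigma\in E$ and $z_E=0$ otherwise. This is feasible, so $\BOX_n(M)$ is a relaxation. A pattern $E$ is specified by a composition of $n$ and two ordered partitions with these part sizes, and each of the two can be chosen in $\ind(E)$ ways. Hence
\begin{equation}\label{eq:size}
\xc(\BOX_n(M))\leqslant 2^nM^2 .
\end{equation}
We will take $M=2^{O(n)}$. A pattern of this index can prescribe the images of only $O(n/\log n)$ individual vertices, but it can also prescribe the images of a bounded number of arbitrary sets.

We reason about the relaxation by asking questions about an unknown permutation $\sigma$. A \emph{query} asks for $\sigma(P)$ or for $\sigma^{-1}(Q)$. It is a \emph{point query} if the set is a singleton. A \emph{strategy} is a finite decision tree of queries. We identify each node with the pattern of the permutations that reach it, so the leaves partition $S_n$. The \emph{cost} of a strategy is the largest index of a leaf.

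\begin{lemma}\label{lem:tree}
Let $z$ be feasible for $\BOX_n(M)$ and let $E$ be a pattern.
\begin{enumerate}
\item[(i)] If a strategy has cost at most $M/\ind(E)$, then $z_E=\sum_Lz_{E\cap L}$, where $L$ ranges over its leaves.
\item[(ii)] If $E'\subseteq E$ is a pattern and $\ind(E)\ind(E')\leqslant M$, then $z_{E'}\leqslant z_E$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:submult}), every nonempty intersection of $E$ with a node has index at most $M$. So we may apply (\ref{eq:left}) or (\ref{eq:right}) to this intersection at each inner node, which gives (i). For (ii), write $E'=\bigcap_a[P_a\to Q_a]$ and apply (i) to the strategy that asks for all the sets $\sigma(P_a)$. Its leaves all have index $\ind(E')$, and one of them is $E'$.
\qed
\end{proof}

A \emph{labeling} $\ell$ assigns a positive integer to each vertex, and its \emph{weight} is $\sum_v\log\ell(v)$. By querying every label class a strategy learns the labeling $\ell\circ\sigma^{-1}$. We call this \emph{transporting} $\ell$. The next lemma says that labelings of linear weight are cheap to transport.

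\begin{lemma}\label{lem:label}
There are at most $2^{(2w+1)n}$ labelings of $[n]$ of weight at most $wn$. Transporting one of them has cost at most $2^{(2w+1)n}$.
\end{lemma}
\begin{proof}
The sum of $\prod_v\ell(v)^{-2}$ over all labelings is $(\pi^2/6)^n\leqslant2^n$. A labeling of weight at most $wn$ contributes at least $2^{-2wn}$ to it. The index of a leaf is the number of rearrangements of $\ell$, and these all have the weight of $\ell$.
\qed
\end{proof}

\section{Decomposing a matrix with a light labeling}\label{sec:decomp}

In this section we show that a labeling of weight $O(n)$ breaks any matrix into small independent pieces, and that this decomposition has a shallow logical definition.

Let $A$ be a real matrix whose rows and columns are indexed by a finite set $V$ of vertices. Let $\cC$ be a partition of $V$ into \emph{cells}. A set is \emph{small}, with respect to $\cC$, if it lies in a cell $C$ and has at most $\frac34|C|$ elements. We measure progress by
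\[
\Phi(\cC)=\sum_{C\in\cC}\sqrt{|C|}\leqslant|V| .
\]

\begin{lemma}\label{lem:gain}
Let $\cC'$ refine $\cC$. Let $X_1,\dots,X_t$, with $t\geqslant0$, be disjoint sets. Suppose that each is a union of cells of $\cC'$ that are small with respect to $\cC$. Then
\[
\Phi(\cC')-\Phi(\cC)\geqslant\frac18\sum_j\sqrt{|X_j|}.
\]
\end{lemma}
\begin{proof}
The left side is the sum of $\sqrt{|C'|}-|C'|/\sqrt{|C|}$ over all $C'\in\cC'$, where $C$ is the cell of $\cC$ containing $C'$. Every term is nonnegative. If $C'$ is small, its term is at least $(1-\sqrt3/2)\sqrt{|C'|}\geqslant\frac18\sqrt{|C'|}$. The claim follows because the square root is subadditive.
\qed
\end{proof}

For each ordered pair of cells $C,D$ choose a most frequent entry $\delta(C,D)$ of the block $C\times D$ of $A$, and call it the \emph{default}. The \emph{deviation graph} $F_\cC$ joins distinct vertices $u\in C$ and $w\in D$ if
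\[
(A_{uw},A_{wu})\neq(\delta(C,D),\delta(D,C)).
\]
The \emph{slices} of a vertex $u\in C$ are the sets
\[
D_u(a,b)=\{w\in D:A_{uw}=a,\ A_{wu}=b\},\qquad D\in\cC .
\]
For $(a,b)\neq(\delta(C,D),\delta(D,C))$, let $I(C,D,a,b)$ be the set of those $u\in C$ for which $D_u(a,b)$ is not small. A vertex is \emph{irregular} if it lies in one of these sets, and \emph{regular} otherwise.

\begin{lemma}\label{lem:regular}
Every set $I(C,D,a,b)$ is small. If $u$ is regular, then each neighbor of $u$ in $F_\cC$ lies in a small slice of $u$. In particular, such a neighbor lies in a cell with at least two vertices.
\end{lemma}
\begin{proof}
A value other than the default fills at most half of a block. So at most $\frac12|C||D|$ pairs $(u,w)\in C\times D$ have $(A_{uw},A_{wu})=(a,b)$. Each member of $I(C,D,a,b)$ accounts for more than $\frac34|D|$ of them, so there are at most $\frac23|C|$ members. The remaining statements follow from the definitions.
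\qed
\end{proof}

We will fix vertices along paths of the deviation graph. Naming the first vertex of a path is expensive, but each later vertex only has to be named among the new neighbors of its predecessor. The next lemma finds paths with so many new neighbors that the increase of $\Phi$ pays for all these names.

Write $N(u)$ and $N[u]$ for the open and closed neighborhoods in a graph. For an integer $s\geqslant2$, an \emph{$s$-path} is a sequence $u_1,\dots,u_r$ with $r\leqslant1+\log s$ such that the sets
\[
X_j=N(u_j)\setminus\bigl(N[u_1]\cup\dots\cup N[u_{j-1}]\bigr),\qquad 1\leqslant j\leqslant r,
\]
are nonempty, $u_{j+1}\in X_j$ for $j<r$, and $\prod_j(1+|X_j|)\geqslant s$. The sets $X_j$ are disjoint and do not contain $u_1$. Since $\log(1+x)\leqslant2\sqrt x$ for $x\geqslant1$, every $s$-path satisfies
\begin{equation}\label{eq:path}
\log s\leqslant\sum_j\log(1+|X_j|)\leqslant2\sum_j\sqrt{|X_j|}.
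\end{equation}

\begin{lemma}\label{lem:path}
If a set $K$ of at least $s$ vertices induces a connected subgraph of a graph $F$, then $F$ has an $s$-path with all its vertices in $K$.
\end{lemma}
\begin{proof}
Take a breadth-first tree of $F[K]$. Start at its root $u_1$, and always move to a child with a largest subtree. If $u_j$ has $c_j\geqslant1$ children, its subtree is at most $1+c_j$ times as large as that of $u_{j+1}$. So the product of the numbers $1+c_j$, taken over the vertices before the final leaf, is at least $|K|$. Let $r$ be the first position at which the partial product reaches $s$. Then $2^{r-1}<s$. The children of $u_j$ have distance $j$ from $u_1$ in $F[K]$. They are therefore neither equal nor adjacent to any of $u_1,\dots,u_{j-1}$, and they belong to $X_j$.
\qed
\end{proof}

By a \emph{formula} we mean a first-order formula whose atoms are ``$x=y$'', ``the entry in position $(x,y)$ is $a$'' and ``the label of $x$ is $t$''. Its \emph{depth} is the nesting depth of its quantifiers. The length of a formula plays no role, so Boolean combinations are free.

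\begin{theorem}\label{thm:decomp}
Let $n$ be sufficiently large and put $m=\lceil n^{1/10}\rceil$. For every real $n\times n$ matrix $A$ there are a labeling $\ell$, a partition $\cC$ with a choice of defaults, and a set $W\subseteq[n]$ such that
\begin{enumerate}
\item[(i)] $\ell$ has weight at most $192n$,
\item[(ii)] every cell of $\cC$ is defined in $(A,\ell)$ by a formula of depth at most $16n/m$,
\item[(iii)] $|W|\leqslant m^8$, and every component of $F_\cC-W$ has fewer than $m$ vertices.
\end{enumerate}
\end{theorem}
\begin{proof}
We start from the partition with a single cell and refine it in stages. To \emph{fix} a vertex $u$ means to split all cells into the slices of $u$ and to make $\{u\}$ a cell. A vertex gets its label when it is fixed. Vertices that are never fixed get the label $1$. Within a stage, the words cell, slice, small and regular refer to the partition $\cC$ with which the stage begins.

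\medskip\noindent\emph{Case 1: the small slices of some vertex $u$ together contain more than $m^2$ vertices.} Fix $u$ and put $\ell(u)=n+u$.

\medskip\noindent\emph{Case 2: there is no such vertex.} Let $I$ be the set of irregular vertices and let $F_0=F_\cC-I$. By Lemma \ref{lem:regular}, $F_0$ has maximum degree at most $m^2$. Choose a maximal family of $m$-paths of $F_0$ whose closed neighborhoods in $F_0$ are pairwise disjoint. If $|I|<m^6$ and the family has fewer than $m^3$ paths, stop and leave $\cC$ unchanged. Otherwise split the cells by all the sets $I(C,D,a,b)$, and fix all vertices of all the paths. On each path $u_1,\dots,u_r$ put
\[
\ell(u_1)=n+u_1,\qquad \ell(u_{j+1})=|Z_{j+1}|\quad(1\leqslant j<r),
\]
where $Z_{j+1}$ is the intersection of $X_j$ with the cell of $u_{j+1}$.

\medskip
No vertex is fixed twice. A vertex fixed earlier has no nonempty small slice, so Case 1 does not select it. It also forms a cell by itself, so by Lemma \ref{lem:regular} it has no regular neighbor and lies on none of the paths.

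\medskip\noindent\emph{Weight.} Let $g$ be the increase of $\Phi$ in a stage at which we do not stop. A label $n+u$ has logarithm at most $\log(2n)\leqslant11\log m$. In Case 1, Lemma \ref{lem:gain} gives $g\geqslant m/8$, and so the new label has weight at most $88g$.

In Case 2, the set $I$ and the sets $X_j$ of all the paths are disjoint. Each is a union of new cells, and these cells are small by Lemma \ref{lem:regular}. Thus
\[
g\geqslant\frac18\Bigl(\sqrt{|I|}+\sum_{\text{paths}}\sum_j\sqrt{|X_j|}\Bigr)\geqslant\frac{m^3}{8}.
\]
By (\ref{eq:path}), the labels on one path have total weight at most $(22+2)\sum_j\sqrt{|X_j|}$. So the stage adds weight at most $192g$. The values $g$ sum to at most $n$. Hence the process stops, and (i) holds.

\medskip\noindent\emph{Depth.} From now on $\ell$ is the final labeling. A label larger than $n$ occurs only once. We claim that $u_{j+1}$ is the only vertex of $Z=Z_{j+1}$ with label $|Z|$.

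Let $w$ be another vertex of $Z$. It was not fixed in an earlier stage, because it shares a cell with $u_{j+1}$. It is not fixed in the current stage, because $X_j$ contains no other vertex of any of the paths. After this stage the cell of $w$ is contained in $Z\setminus\{u_{j+1}\}$. So the label of $w$ is either larger than $n$ or at most $|Z|-1$. This proves the claim.

Suppose that the cells at the start of a stage are definable with depth $q$. In Case 1 the new cells are definable with depth $q+1$, since $u$ is recognized by its label.

In Case 2, if a slice $D_u(a,b)$ is not small, then the rest of $D$ is covered by small slices of $u$. Hence the slice fails to be small exactly when
\[
|D\setminus D_u(a,b)|\leqslant\min\{m^2,\ \lceil|D|/4\rceil-1\}.
\]
It follows that the sets $I(C,D,a,b)$, and with them the graph $F_0$, are definable with depth $q+m^2+1$. For each path there is a formula $\psi(y_1,\dots,y_r)$ of this depth whose only solution is $(u_1,\dots,u_r)$. It prescribes the label and the cell of every $y_j$. It also says that, in $F_0$, the vertex $y_{j+1}$ is a neighbor of $y_j$ outside the closed neighborhoods of $y_1,\dots,y_{j-1}$. Uniqueness follows from the claim by induction on $j$.

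With $r$ more quantifiers we can define each $\{u_j\}$ and each slice of $u_j$. These formulas are built for every path separately, and the new cells are Boolean combinations of the sets just defined. So the depth grows by at most $m^2+1+r\leqslant2m^2$, however many paths there are. In both cases the growth is at most $16g/m$, which proves (ii).

\medskip\noindent\emph{Components.} At the final stage, let $W$ consist of $I$ and of all vertices within distance two of the paths in $F_0$. For large $m$,
\[
|W|\leqslant m^6+m^3(1+\log m)(1+m^2+m^4)\leqslant m^8 .
\]
By Lemma \ref{lem:path}, a component of $F_\cC-W$ with at least $m$ vertices would contain an $m$-path of $F_0$. That path would have distance at least three from every path of the family, contrary to maximality.
\qed
\end{proof}

\section{Deciding isomorphism}\label{sec:decide}

We now turn Theorem \ref{thm:decomp} into a strategy that finds mismatches. A node $L$ of a strategy \emph{exposes} the mismatch $(i,k)$ if $L\subseteq E_{ij,kl}$ for some $j,l$ with $A_{ik}\neq B_{jl}$. The first lemma is the easy direction of the Ehrenfeucht--Fra\"iss\'e theorem, with $\sigma$ supplying the replies.

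\begin{lemma}\label{lem:ef}
Suppose that $\ell'=\ell\circ\sigma^{-1}$ and the images of a tuple $\bar u$ of vertices are known. Let $\varphi$ be a formula of depth $q$ whose truth value at $\bar u$ in $(A,\ell)$ differs from its truth value at $\sigma(\bar u)$ in $(B,\ell')$. Then at most $q$ further point queries expose a mismatch.
\end{lemma}
\begin{proof}
We use induction on $\varphi$. Equality and labels are preserved by $\sigma$, so if $\varphi$ is an atom, a mismatch is already exposed. If $\varphi$ is a Boolean combination, pass to a constituent whose truth values differ. Finally let $\varphi=\exists y\,\psi$. Choose a witness on the side where $\varphi$ holds, and ask for its image or preimage. The truth values of $\psi$ then differ on the extended tuples.
\qed
\end{proof}

The next lemma is the central step. Its proof uses one further set query for each mismatch, in order to compare the numbers of pieces of a given kind.

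\begin{lemma}\label{lem:strategy}
There is a constant $c_1$ with the following property. For all positive integers $n,h$ and all real $n\times n$ matrices $A,B$, there is a strategy of cost at most $(2h)^{c_1n}$ in which every leaf exposes at least $\min\{h,d(A,B)\}$ mismatches.
\end{lemma}
\begin{proof}
If $n$ is bounded or $h>n^{1/20}$, query every point. This costs $n!$, which is at most $(2h)^{c_1n}$ for a suitable $c_1$. Otherwise take $\ell,\cC,W$ from Theorem \ref{thm:decomp} applied to $A$, and let $q=\lfloor16n/m\rfloor$. The strategy first transports $\ell$, obtaining $\ell'$, and queries each point of $W$.

We begin by showing how to expose one mismatch when $A$ and $B$ are not isomorphic. We may assume that there is no mismatch in $W\times W$.

Order the formulas that define the cells. Conjoin each with the negations of the earlier ones, and replace the last by the statement that none of the others holds. The new formulas still define the cells of $\cC$ in $(A,\ell)$. In $(B,\ell')$ they define a partition whose parts, some of them possibly empty, are indexed by $\cC$. Using these parts and the defaults \emph{of $A$}, define a graph $F'$ from $B$ by the same rule as the deviation graph.

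The \emph{pieces} of $A$ are the components of $F_\cC-W$, and the pieces of $B$ are the components of $F'-\sigma(W)$. Identify each $w\in W$ with $\sigma(w)$. Two pieces have the same \emph{kind} if some bijection between them preserves cells, all entries inside the piece, and all entries between the piece and $W$.

Suppose that every kind occurs at least as often in $B$ as in $A$. On both sides the pieces cover $n-|W|$ vertices, so they can be paired off by kind. The bijections between paired pieces, together with $\sigma$ on $W$, form an isomorphism from $A$ to $B$. Indeed, on either side an entry between two different pieces is the default for its pair of cells. This is a contradiction.

So some kind $\kappa$ occurs more often in $A$ than in $B$. Let $V_\kappa$ be the union of the pieces of $A$ of this kind. Ask for $\sigma(V_\kappa)$. The answer contains a vertex $j$ that lies in no piece of $B$ of kind $\kappa$. Ask for $i=\sigma^{-1}(j)$.

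Let $s<m$ be the size of a piece of kind $\kappa$. With the vertices of $W$ as parameters, ``$x$ lies in a piece of kind $\kappa$'' is expressed on both sides by one formula of depth at most $q+s+1\leqslant q+m$. It says that there are distinct $x_1,\dots,x_s$ outside $W$, including $x$, that have the prescribed cells and entries, and that no other vertex outside $W$ is adjacent to any of them. This formula holds at $i$ and fails at $j$. By Lemma \ref{lem:ef}, at most $q+m$ further point queries expose a mismatch.

To expose more mismatches, overwrite $B_{\sigma(i)\sigma(k)}$ with $A_{ik}$ for each mismatch $(i,k)$ found so far, and repeat with the modified matrix. As long as fewer than $d(A,B)$ entries have been overwritten, this matrix is not isomorphic to $A$. A mismatch of $\sigma$ with respect to it is a new mismatch with respect to $B$. We make $\min\{h,d(A,B)\}$ repetitions.

It remains to bound the index of a leaf, which we do by (\ref{eq:submult}). The labeling contributes a factor of at most $2^{385n}$, by Lemma \ref{lem:label}. The sets $V_\kappa$ depend only on $A$ and are disjoint. At most $h$ of them are queried, so together they contribute at most $(h+1)^n$. There are at most
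\[
m^8+h(1+q+m)=O(n^{19/20})
\]
point queries, and each contributes a factor of at most $n$. So the cost is at most $2^{386n}(h+1)^n$ for large $n$.
\qed
\end{proof}

Put $c=c_1+70$ and $R_{n,h}=\BOX_n((2h)^{cn})$. The passage from a strategy to an inequality in the following proof is a version of the known connection between Karchmer--Wigderson games and extended formulations \cite{Hru12,GJW18}.

\begin{theorem}\label{thm:upper}
The relaxation $R_{n,h}$ has extension complexity $(2h)^{O(n)}$. For all real $n\times n$ matrices $A,B$,
\[
\min\{h,d(A,B)\}\ \leqslant\ \min_{Y\in R_{n,h}}f_{A,B}(Y)\ \leqslant\ d(A,B).
\]
In particular, $R_{n,1}$ has extension complexity $2^{O(n)}$ and decides graph isomorphism.
\end{theorem}
\begin{proof}
The size bound is (\ref{eq:size}). The right inequality holds because $R_{n,h}$ contains $\QAP_n$. Let $z$ be a feasible solution that projects to $Y$, and let $L$ range over the leaves of the strategy from Lemma \ref{lem:strategy}. Apply Lemma \ref{lem:tree}(i) to $S_n$ and to every nonempty $E_{ij,kl}$. This gives $\sum_Lz_L=1$ and
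\[
f_{A,B}(Y)=\sum_L\ \sum_{A_{ik}\neq B_{jl}}z_{L\cap E_{ij,kl}} .
\]
All terms are nonnegative, and each mismatch exposed by $L$ contributes a term equal to $z_L$.
\qed
\end{proof}

For $h=1$ the strategy is also a communication protocol. Suppose that Alice holds two non-isomorphic graphs and Bob holds a permutation. By Lemma \ref{lem:label} they can exchange $\ell$ and $\ell'$ with $O(n)$ bits. The set query takes $2n$ bits, and the point queries take $o(n)$ bits. So they can find a mismatch deterministically with $O(n)$ bits, although describing the permutation takes $\Theta(n\log n)$.

\section{The convex hull of the isomorphisms}\label{sec:hull}

For a point $Y$, let $\diag(Y)$ be the matrix $X$ with $X_{ij}=Y_{ij,ij}$. Thus $\diag(P^{[2]}_\sigma)=P_\sigma$. In this section we show that the diagonals of the points of $R_{n,1}$ with $f_{A,B}=0$ are exactly the convex combinations of isomorphisms. The idea is that a light labeling cuts the automorphism group down to one for which local conditions suffice.

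For a finite set $V$, an \emph{Adams--Johnson point} \cite{AJ94} is a nonnegative symmetric matrix $Y$, with rows and columns indexed by $V\times V$, that has the following properties. The entry $Y_{ij,kl}$ is zero if exactly one of $i=k$ and $j=l$ holds. The matrix $X=\diag(Y)$ is doubly stochastic. Finally, for all $i,j$,
\begin{equation}\label{eq:aj}
\sum_lY_{ij,kl}=X_{ij}\ \text{ for every $k$},\qquad
\sum_kY_{ij,kl}=X_{ij}\ \text{ for every $l$}.
\end{equation}
Such a point is \emph{supported on} a set $\Gamma$ of permutations if $Y_{ij,kl}>0$ implies that some member of $\Gamma$ maps $i$ to $j$ and $k$ to $l$. Call a permutation group $\Gamma$ \emph{tame} if every Adams--Johnson point supported on $\Gamma$ has its diagonal in $\conv\{P_\sigma:\sigma\in\Gamma\}$.

The following lemma adapts Tinhofer's argument for disjoint unions \cite{T91}.

\begin{lemma}\label{lem:union}
Let $V$ be partitioned into sets $K_1,\dots,K_t$, each carrying a labeled matrix whose automorphism group is tame. Let $\Gamma$ be the group of all permutations of $V$ that map each $K_a$ onto some $K_b$ by an isomorphism of labeled matrices. Then $\Gamma$ is tame.
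\end{lemma}
\begin{proof}
Let $Y$ be an Adams--Johnson point supported on $\Gamma$, let $X=\diag(Y)$, and fix $a,b$. If $i\in K_a$, $j\in K_b$ and $Y_{ij,kl}>0$, then $k\in K_a$ exactly when $l\in K_b$. So (\ref{eq:aj}) remains true for the submatrix $Y^{ab}$ with $i,k\in K_a$ and $j,l\in K_b$. For $i,k\in K_a$ it follows that
\[
\sum_{j\in K_b}X_{ij}=\sum_{j,l\in K_b}Y_{ij,kl}=\sum_{l\in K_b}X_{kl}.
\]
Thus the block $K_a\times K_b$ of $X$ has a constant row sum $w_{ab}$. In the same way it has a constant column sum. If the block is nonzero, then $K_a$ and $K_b$ are isomorphic, so the block is square and the two sums agree. Hence $(w_{ab})$ is doubly stochastic.

If $w_{ab}>0$, identify $K_b$ with $K_a$ through an isomorphism. Then $Y^{ab}/w_{ab}$ is an Adams--Johnson point supported on the automorphism group of $K_a$. By tameness, its diagonal is the mean of a probability distribution on the isomorphisms from $K_a$ to $K_b$.

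By Birkhoff's theorem there is a random permutation of $[t]$ that maps $a$ to $b$ with probability $w_{ab}$. Draw it, and then draw an isomorphism for each matched pair. The result is a random member of $\Gamma$ whose permutation matrix has mean $X$.
\qed
\end{proof}

Next we reuse the paths of Section \ref{sec:decomp}, this time with orbits as cells. Depth no longer matters, but the decomposition must be continued inside all the components. We write $\Aut(A,\ell)$ for the group of automorphisms of $A$ that preserve $\ell$.

\begin{lemma}\label{lem:tame}
Let $A$ be a real matrix on $V$ and let $\cO$ be the partition of $V$ into orbits of $\Aut(A)$. There is a labeling $\ell$ of weight at most $32(|V|-\Phi(\cO))$ such that $\Aut(A,\ell)$ is tame and each label $\ell(v)$ is at most the size of the cell of $v$ in $\cO$.
\end{lemma}
\begin{proof}
We use induction on $|V|$ and, for fixed $|V|$, on $|\Aut(A)|$. For $|V|=1$ take $\ell=1$. Let $|V|\geqslant2$. The graph $F_\cO$ and the sets $I(C,D,a,b)$ are invariant under $\Aut(A)$. Each of these sets is a proper subset of an orbit by Lemma \ref{lem:regular}, and is therefore empty. So all vertices are regular.

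Suppose first that $F_\cO$ has components $K_1,\dots,K_t$ with $t\geqslant2$. Let $A_a$ be the restriction of $A$ to $K_a$, with each diagonal entry replaced by a number that names the orbit of the vertex. Entries between components are defaults. Hence $\Aut(A)$ consists of exactly those permutations that map each $A_a$ isomorphically onto some $A_b$. The orbit partitions $\cO_a$ of the matrices $A_a$ together refine $\cO$, so $\sum_a\Phi(\cO_a)\geqslant\Phi(\cO)$. Combine the labelings that induction gives for the $A_a$. The bounds on the weight and on the labels follow, and the group is tame by Lemma \ref{lem:union}.

Now suppose that $F_\cO$ is connected. Take a $|V|$-path $u_1,\dots,u_r$ from Lemma \ref{lem:path}. Obtain $A'$ from $A$ by giving these vertices new and distinct diagonal entries. Then $\Aut(A')$ is the subgroup of $\Aut(A)$ that fixes every $u_j$. It is a proper subgroup, since the orbit of $u_1$ has at least two vertices by Lemma \ref{lem:regular}.

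Let $\cO'$ be the orbit partition of $A'$, and let $\ell'$ be the labeling that induction gives for $A'$. Note that $\ell'(u_j)=1$. Each $X_j$ is a union of cells of $\cO'$, and each of these cells lies in a small slice of $u_j$. By Lemma \ref{lem:gain},
\begin{equation}\label{eq:orbitgain}
\Phi(\cO')-\Phi(\cO)\geqslant\frac18\sum_j\sqrt{|X_j|}.
\end{equation}
Let $Z_1$ be the cell of $u_1$ in $\cO$, and let $Z_{j+1}$ be the intersection of $X_j$ with the cell of $u_{j+1}$ in $\cO$. Put $\ell(u_j)=|Z_j|$, and let $\ell=\ell'$ elsewhere. By (\ref{eq:path}) this adds weight at most $4\sum_j\sqrt{|X_j|}$. Together with (\ref{eq:orbitgain}) this gives the required bound on the weight. The bound on the labels is clear.

Every vertex of $Z_j$ other than $u_j$ has a label smaller than $|Z_j|$. For a vertex off the path, the reason is that its cell in $\cO'$ lies in $Z_j\setminus\{u_j\}$. Another path vertex $u_i$ can lie in $Z_j$ only if $j=1$, and then $Z_i\subseteq Z_1\setminus\{u_1\}$.

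The set $Z_j$ is invariant under the automorphisms of $A$ that fix $u_1,\dots,u_{j-1}$. By induction on $j$, every member of $\Aut(A,\ell)$ therefore fixes every $u_j$. Hence $\Aut(A,\ell)=\Aut(A',\ell')$, which is tame.
\qed
\end{proof}

The last ingredient is that a solution of value zero gives positive mass only to patterns that contain an actual isomorphism.

\begin{lemma}\label{lem:vanish}
Let $z$ be feasible for $R_{n,1}$ and project to a point $Y$ with $f_{A,B}(Y)=0$. If a pattern $E$ of index at most $n^22^{65n}$ contains no isomorphism from $A$ to $B$, then $z_E=0$.
\end{lemma}
\begin{proof}
Write $E=\bigcap_a[P_a\to Q_a]$. For $i\in P_a$ and $j\in Q_a$, replace $A_{ii}$ by the pair $(A_{ii},a)$ and $B_{jj}$ by the pair $(B_{jj},a)$. Encode these pairs injectively as real numbers. The resulting matrices are not isomorphic. Take the strategy of Lemma \ref{lem:strategy} for them, with $h=1$.

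If a leaf $L$ meets $E$, then the mismatch it exposes is also a mismatch of $A$ and $B$, because the members of $E$ respect the boxes. So $E\cap L\subseteq E_{ij,kl}$ for some indices with $A_{ik}\neq B_{jl}$. Since $n^42^{65n}2^{c_1n}\leqslant2^{cn}$, Lemma \ref{lem:tree} applies. Part (ii) gives $z_{E\cap L}\leqslant Y_{ij,kl}=0$, and part (i) then gives $z_E=0$.
\qed
\end{proof}

\begin{theorem}\label{thm:hull}
For all real $n\times n$ matrices $A,B$, the set
\[
\{\diag(Y):Y\in R_{n,1},\ f_{A,B}(Y)=0\}
\]
is the convex hull of the permutation matrices of the isomorphisms from $A$ to $B$.
\end{theorem}
\begin{proof}
The set contains this convex hull because $R_{n,1}$ contains $\QAP_n$. Conversely, let $z$ project to $Y$ with $f_{A,B}(Y)=0$. Let $\ell$ be the labeling of Lemma \ref{lem:tame} for $A$, and put $\Gamma=\Aut(A,\ell)$. Consider the strategy that transports $\ell$. By Lemma \ref{lem:label} its cost is at most $2^{65n}$.

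For each leaf $L$ with $z_L>0$ define
\[
Y^L_{ij,kl}=z_{L\cap E_{ij,kl}}/z_L .
\]
Apply (\ref{eq:left}) and (\ref{eq:right}), with singleton sets, to $L$ and to the patterns $L\cap E_{ij,ij}$. They show that $Y^L$ is an Adams--Johnson point. By Lemma \ref{lem:tree} we have $Y=\sum_Lz_LY^L$ and $\sum_Lz_L=1$, where the sums run over these leaves.

By Lemma \ref{lem:vanish}, such a leaf $L$ contains an isomorphism $\tau$. The isomorphisms in $L$ then form the coset $\tau\Gamma$. The same lemma, applied to $L\cap E_{ij,kl}$, shows that $Y^L$ is supported on $\tau\Gamma$. Rename the vertices of $B$ through $\tau$ and use that $\Gamma$ is tame. This shows that $\diag(Y^L)$ is a convex combination of isomorphisms, and so is $\diag(Y)$.
\qed
\end{proof}

In particular, the convex hull of the automorphisms of any graph or matrix on $n$ vertices has extension complexity $2^{O(n)}$. Moreover, the program $R_{n,1}$ computes the least cost of an isomorphism for arbitrary placement costs $c_{ij}$.

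\section{A matching lower bound}\label{sec:lower}

We now show that the matrix of Theorem \ref{thm:matching} appears among the slacks of any relaxation that decides graph isomorphism. The graphs are a form of the construction of Cai, F\"urer and Immerman \cite{CFI92}. The counting argument that distinguishes them without vertex colors is due to Roberson \cite{Rob22}.

\begin{lemma}\label{lem:cfi}
Let $p\geqslant2$ be even and let $n\geqslant6p$. There are non-isomorphic graphs $A_\mu,B_\mu$ on $[n]$ for every perfect matching $\mu$ of $K_p$, and a permutation $\sigma_U\in S_n$ for every $U\subseteq[p]$ of odd size, such that
\[
f_{A_\mu,B_\mu}\bigl(P^{[2]}_{\sigma_U}\bigr)=32\,|\mu\cap\partial U| .
\]
\end{lemma}
\begin{proof}
Take a cycle of length $2p$ with a distinguished vertex $v_0$. Identify every second vertex of the cycle with an element of $[p]$, and call these vertices terminals. Each vertex has one \emph{port} for each of its two cycle edges, and each terminal has a third port. Adding the edges of $\mu$, attached to the third ports, gives a simple graph $J_\mu$.

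The vertices of $A_\mu$ are the pairs $(v,s)$, where $v$ lies on the cycle and $s$ assigns a bit to each port of $v$, with even sum. The vertices of $B_\mu$ are defined in the same way, except that the sum is odd for $v=v_0$. In both graphs, $(u,s)$ and $(v,t)$ are adjacent if $uv$ is an edge of $J_\mu$ and $s,t$ agree on its two ports. Each graph has $6p$ vertices. We pad with isolated vertices and number both vertex sets by $[n]$, in a way that does not depend on $\mu$.

To see that the graphs are not isomorphic, count homomorphisms from $J_\mu$ into them. Each one projects to a homomorphism $\phi$ from $J_\mu$ to itself. For fixed $\phi$, the homomorphisms into $A_\mu$ above $\phi$ are the solutions of a homogeneous linear system over $\mathbb{F}_2$. Those into $B_\mu$ are the solutions of a system with the same left-hand sides, so there are at most as many of them. If $\phi$ is the identity, the second system has no solution, because its equations sum to $0=1$. Hence $B_\mu$ receives strictly fewer homomorphisms than $A_\mu$.

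Given $U$, put the bit $1$ on the third port of each terminal in $U$, and the bit $0$ on the other third ports. Since $|U|+1$ is even, we can put bits on the cycle edges so that the resulting vector $a_v$ of port values has odd sum exactly for $v=v_0$. Let $\sigma_U$ map $(v,s)$ to $(v,s+a_v)$, and let it match up the isolated vertices.

This permutation does not depend on $\mu$. It preserves adjacency above the cycle edges and above the edges of $\mu$ outside $\partial U$. Above an edge of $\mu\cap\partial U$ it reverses the adjacency of all $4\cdot4$ pairs, which gives $32$ ordered mismatches.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
Fix $0<\varepsilon\leqslant1$. Among the relaxations of $\QAP_n$ that decide graph isomorphism with margin $\varepsilon$, the least size of a linear lift is $2^{\Theta(n)}$. The least size of a semidefinite lift is also $2^{\Theta(n)}$.
\end{theorem}
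\begin{proof}
Theorem \ref{thm:upper} gives both upper bounds. For the lower bounds, let $R$ be such a relaxation with a lift of size $r$, and put $p=2\lfloor n/12\rfloor$. The affine functions $(f_{A_\mu,B_\mu}-\varepsilon)/32$ are nonnegative on $R$, and the points $P^{[2]}_{\sigma_U}$ belong to $R$. By Lemma \ref{lem:cfi}, the matrix of their values has entries
\[
|\mu\cap\partial U|-1+\rho,\qquad\rho=1-\varepsilon/32 .
\]
Theorems \ref{thm:factor} and \ref{thm:matching} now give $r+1\geqslant2^{\Omega(n)}$.
\qed
\end{proof}

We have not tried to optimize the constants, and the bases of the upper and the lower bound are far apart. The lower bound is proved for fixed margins and does not cover margins that tend to zero with $n$. We also do not know whether the dependence on $h$ in Theorem \ref{thm:upper} is optimal.

\begin{thebibliography}{99}

\bibitem{AJ94} Adams, W.P., Johnson, T.A.: Improved linear programming-based lower bounds for the quadratic assignment problem. In: Quadratic Assignment and Related Problems, DIMACS Series 16 (1994)

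\bibitem{ADO21} Atserias, A., Dawar, A., Ochremiak, J.: On the power of symmetric linear programs. arXiv:1901.07825 (2019)

\bibitem{AMa13} Atserias, A., Maneva, E.: Sherali--Adams relaxations and indistinguishability in counting logics. SIAM J. Comput. 42 (2013)

\bibitem{AM18} Aurora, P., Mehta, S.K.: The QAP-polytope and the graph isomorphism problem. J. Comb. Optim. 36 (2018)

\bibitem{AT20} Aurora, P., Tiwary, H.R.: On the complexity of some facet-defining inequalities of the QAP-polytope. arXiv:2010.06401 (2020)

\bibitem{Bab16} Babai, L.: Graph isomorphism in quasipolynomial time. In: STOC (2016)

\bibitem{BP15} Braun, G., Pokutta, S.: The matching polytope does not admit fully-polynomial size relaxation schemes. In: SODA (2015). arXiv:1403.6710

\bibitem{BPZ19} Braun, G., Pokutta, S., Zink, D.: Affine reductions for LPs and SDPs. Math. Program. 173 (2019)

\bibitem{CFI92} Cai, J., F\"urer, M., Immerman, N.: An optimal lower bound on the number of variables for graph identification. Combinatorica 12 (1992)

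\bibitem{CG84} Corneil, D.G., Goldberg, M.K.: A non-factorial algorithm for canonical numbering of a graph. J. Algorithms 5 (1984)

\bibitem{CFG17} Cygan, M., Fomin, F.V., Golovnev, A., Kulikov, A.S., Mihajlin, I., Pachocki, J., Soca{\l}a, A.: Tight lower bounds on graph embedding problems. J. ACM 64 (2017)

\bibitem{Gol83} Goldberg, M.K.: A nonfactorial algorithm for testing isomorphism of two graphs. Discrete Appl. Math. 6 (1983)

\bibitem{GJW18} G\"o\"os, M., Jain, R., Watson, T.: Extension complexity of independent set polytopes. SIAM J. Comput. 47 (2018)

\bibitem{GPT13} Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. 38 (2013)

\bibitem{Hru12} Hrube\v{s}, P.: On the nonnegative rank of distance matrices. Inform. Process. Lett. 112 (2012)

\bibitem{JK01} J\"unger, M., Kaibel, V.: Box-inequalities for quadratic assignment polytopes. Math. Program. 91 (2001)

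\bibitem{KN24} Kiefer, S., Neuen, D.: Bounding the Weisfeiler--Leman dimension via a depth analysis of I/R-trees. In: LICS (2024)

\bibitem{KB57} Koopmans, T.C., Beckmann, M.: Assignment problems and the location of economic activities. Econometrica 25 (1957)

\bibitem{Mal14} Malkin, P.N.: Sherali--Adams relaxations of graph isomorphism polytopes. Discrete Optim. 12 (2014)

\bibitem{OWWZ14} O'Donnell, R., Wright, J., Wu, C., Zhou, Y.: Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In: SODA (2014)

\bibitem{OAI26} OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026)

\bibitem{Rob22} Roberson, D.E.: Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321 (2022)

\bibitem{Rot17} Rothvoss, T.: The matching polytope has exponential extension complexity. J. ACM 64 (2017)

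\bibitem{SSC14} Snook, A., Schoenebeck, G., Codenotti, P.: Graph isomorphism and the Lasserre hierarchy. arXiv:1401.0758 (2014)

\bibitem{T86} Tinhofer, G.: Graph isomorphism and theorems of Birkhoff type. Computing 36 (1986)

\bibitem{T91} Tinhofer, G.: A note on compact graphs. Discrete Appl. Math. 30 (1991)

\bibitem{Yan91} Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. 43 (1991)

\end{thebibliography}

\end{document}
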